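\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eC}{{\mathcal C}}
\newcommand{\eV}{{\mathcal V}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Quantum codes for bounded-distance channels]{Quantum codes for bounded-distance channels from association schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the quantum channel whose Kraus operators, up to normalization, are the first $e+1$ matrices of a metric association scheme on $N$ points. Tverberg's theorem gives exact quantum codes of dimension at least $N/(2e+1)$, while the sphere-packing bound for non-degenerate codes is $N/(e+1)$. We prove that the larger value is attained asymptotically when $e\to\infty$ and the spectrum follows a continuous positive density down to the scale $1/e$. Our main example is the Hamming scheme $H(n,q)$ with $q$ fixed. Its non-degenerate codes asymptotically meet the sphere-packing bound if and only if $e\to\infty$ and $e=o(\sqrt n)$. In this range the quantum independence number is $(1+o(1))q^n/e$, and it falls to the largest multiplicity of the scheme at a value of $e$ of order $\sqrt n$. The codes come from real stable polynomials in two variables.
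\end{abstract}

\maketitle

\section{Introduction}

In Delsarte's theory of codes in a metric association scheme, an error moves a point by a distance of at most $e$ \cite{Delsarte73}. Feng and Severini \cite{FS13} turned a scheme into a quantum channel by using \emph{all} of its matrices $A_0,\ldots,A_d$ as Kraus operators. They found that the quantum independence number, which is the largest dimension of an exact quantum code, is then the largest multiplicity $m$ of the scheme. In this note we ask the question that lies between the two settings: how large can a quantum code be when only $A_0,\ldots,A_e$ are Kraus operators? For the binary Hamming scheme, this asks how much quantum information $n$ qubits can protect against a collective rotation, up to order $e$ in the angle.

The errors span the polynomials of degree at most $e$ in one Hermitian matrix, of size $N$. In general, the existence of a code is a question about joint higher rank numerical ranges \cite{CKZ06,LP08}. For $e=1$ it reduces to the higher rank numerical range of a normal matrix, which was determined by Li and Sze \cite{LS08}. For large $e$, and apart from the eigenspaces, the best construction that we know of is due to Knill, Laflamme and Viola \cite{KLV00}. It uses Tverberg's theorem, and here it gives dimension $\lceil N/(2e+1)\rceil$. The sphere-packing bound for non-degenerate codes is $N/(e+1)$, almost twice as much. Layden, Chen and Cappellaro \cite{LCC20} met this bound with codes of dimension two for certain symmetric spectra, and raised the problem of encoding more than one qubit efficiently.

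We close the gap of two when $e\to\infty$ and the eigenvalues follow a continuous positive density down to the scale $1/e$ (Theorem \ref{main}). The codes are exact; only their dimension is asymptotic. The result applies to polygons, to the Johnson schemes $J(2n,n)$ and to the Hamming schemes $H(n,q)$, in suitable ranges of $e$. For $H(n,q)$ with $q$ fixed we find the precise range: asymptotically perfect non-degenerate codes exist if and only if $e\to\infty$ and $e=o(\sqrt n)$ (Theorem \ref{hamming}). We also show that the value $m$ found by Feng and Severini is first reached when the number of Kraus operators has order $\sqrt n$ (Theorem \ref{threshold}).

The channels are defined in the next section. Section 3 characterizes the non-degenerate codes by means of real stable polynomials, using the theorem of Helton and Vinnikov. Section 4 contains the construction, and Section 5 treats the Hamming schemes.

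\section{Quantum channels from metric schemes}

\subsection{Association schemes}
A \emph{symmetric association scheme} with $d$ classes consists of nonzero symmetric $(0,1)$-matrices $A_0=I,A_1,\ldots,A_d$ of size $N$, which sum to the all-ones matrix and span an algebra. It is \emph{metric} if each $A_i$ is a polynomial of degree $i$ in $A_1$. Equivalently, the $A_i$ are the distance matrices of a distance-regular graph. The matrix $A_1$ then has $d+1$ distinct eigenvalues, and we write $m$ for the largest of their multiplicities. We refer to \cite{BCN89} for these facts and for the spectra of our examples.

\subsection{Non-commutative graphs}
A channel with Kraus operators $F_i$, where $\sum_iF_i^\dag F_i=I$, has the \emph{non-commutative graph} $S=\spn\{F_i^\dag F_j:i,j\}$ \cite{DSW13}. The subspaces that it transmits without error depend only on $S$ \cite{KL97}.

\begin{definition}
A \emph{code} for $S$ is a nonzero subspace $\eC$ whose orthogonal projection $P$ satisfies $PSP=\C P$. The \emph{quantum independence number} $\al_q(S)$ is the largest dimension of a code.
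\end{definition}

Since $I\in S$, the condition says that the forms $\langle u,Xv\rangle$, $X\in S$, span a one-dimensional space when restricted to $\eC$.

\subsection{Quantum channels}
Take a metric scheme and an integer $1\le e\le d$. Put $W=(A_0^2+\cdots+A_e^2)^{-1/2}$. The matrices $A_0W,\ldots,A_eW$ are the Kraus operators of a channel. Its non-commutative graph is $WS_eW$, where
\[
S_e=\spn\{A_iA_j:0\le i,j\le e\}=\spn\{I,A_1,\ldots,A_1^{2e}\}.
\]
By the preceding observation, $\eC$ is a code for $WS_eW$ if and only if $W\eC$ is a code for $S_e$. We may therefore ignore the normalization and study $\al_q(S_e)$. This number does not increase with $e$, and $\al_q(S_d)=m$ by \cite[Theorem 6]{FS13}.

The following bound is known. We include its proof, which is the commutative case of the argument in \cite{KLV00}.

\begin{thm}\label{tverberg}
We have $\al_q(S_e)\ge\max\{m,\lceil N/(2e+1)\rceil\}$.
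\end{thm}

\begin{proof}
Every eigenspace is a code. Next, take an orthonormal eigenbasis $v_1,\ldots,v_N$ of $A_1$, and assign to a vector with eigenvalue $\theta$ the point $(\theta,\ldots,\theta^{2e})\in\R^{2e}$. By Tverberg's theorem \cite{Tverberg66}, the basis splits into $\lceil N/(2e+1)\rceil$ parts whose convex hulls share a point. For each part, write this point as a convex combination with weights $c_j$, and form $\sum_j\sqrt{c_j}\,v_j$. These vectors span a code.
\end{proof}

\noindent{\bf Remark:} Theorem 7 of \cite{FS13} asserts that, for commuting normal Kraus operators, $\al_q$ is attained by a subspace on which every $F_i^\dag F_j$ acts as a scalar. This would give $\al_q(S_e)=m$ for all $e$, and it is not correct. In the $9$-gon we have $m=2$, but three equally spaced vertices span a code for $S_1$. The formula $\al_q(S_d)=m$ is not affected.

\section{Channels with polynomial Kraus operators}

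In this section and the next we work in the following setting, which includes the metric schemes.\\

\noindent{\bf Hypothesis:}
\begin{enumerate}
\item $A$ is a Hermitian matrix of size $N$, and $m$ is the largest multiplicity of an eigenvalue;
\item $e\ge1$ is an integer, and $S_e=\spn\{I,A,\ldots,A^{2e}\}$.
\end{enumerate}

A code $\eC$ for $S_e$ will be called an \emph{$e$-code}. It determines a linear functional $\lambda$ on the polynomials of degree at most $2e$ by $Pp(A)P=\lambda(p)P$. Thus
\begin{equation}\label{gram}
\langle p(A)u,g(A)v\rangle=\lambda(\bar pg)\langle u,v\rangle\qquad(u,v\in\eC,\ \deg p+\deg g\le2e).
\end{equation}
The code is \emph{non-degenerate} if $p(A)P\ne0$, or equivalently $\lambda(\bar pp)>0$, for every nonzero $p$ of degree at most $e$. Eigenvalues are counted with multiplicity unless they are called distinct.

\begin{lemma}\label{basic}
Under the Hypothesis, let $\eC$ be an $e$-code of dimension $K$.
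\begin{enumerate}
\item If $\eC$ is degenerate, then $K\le m$.
\item If $\eC$ is non-degenerate, then $K\le N/(e+1)$.
\item If $\eC$ is non-degenerate, $g\neq0$ is a real polynomial, and $1\le e'\le e-\deg g$, then $g(A)\eC$ is a non-degenerate $e'$-code of dimension $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the code lies in a sum of at most $e$ eigenspaces. Let $E$ be the projection onto one of them, with $EP\ne0$. By interpolation, $EP=p(A)P$ with $\deg p<e$. Hence $PEP$ is a nonzero multiple of $P$, and $K\le\operatorname{rank}E$. For (2), Eqn.~\eqref{gram} shows that $p\otimes u\mapsto p(A)u$, with $\deg p\le e$ and $u\in\eC$, is an injective linear map on a space of dimension $(e+1)K$. For (3), we have $\lambda(g^2)>0$, and \eqref{gram} shows that $g(A)\eC$ is a code of dimension $K$ with functional $p\mapsto\lambda(g^2p)/\lambda(g^2)$. This functional is positive on $\bar pp$ for nonzero $p$ of degree at most $e'$.
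\end{proof}

Part (2) is the \emph{sphere-packing bound}. By (1), $\al_q(S_e)$ is the larger of $m$ and the maximum dimension of a non-degenerate $e$-code.

We need two notions in order to characterize these codes. A \emph{Pick function of degree $e+1$} is a rational function
\[
R(x)=a_1x+a_0-\sum_{i=1}^e\frac{c_i}{x-\tau_i},
\]
where $a_1,c_i>0$, $a_0\in\R$, and the $\tau_i$ are distinct real numbers. Its \emph{denominator} is $Q(x)=\prod_i(x-\tau_i)$. A polynomial $F\in\R[x,y]$ is \emph{real stable} if it has no zero with $\im x>0$ and $\im y>0$. We say that $F$ has \emph{bidegree} $(\ell,K)$ if $\deg_xF=\ell$, $\deg_yF=K$, and the coefficient of $x^\ell y^K$ is nonzero.

We use the theorem of Helton and Vinnikov \cite{HV07,LPR05} in the form given by Borcea and Br\"and\'en \cite[Theorem 1.13 and Section 6.2]{BB10}: \emph{a real stable $F\in\R[x,y]$ of total degree $D$ equals $\pm\det(xX+yY+Z)$, where $X,Y,Z$ are real symmetric $D\times D$ matrices and $X,Y$ are positive semidefinite.}

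\begin{thm}\label{criterion}
Under the Hypothesis, a non-degenerate $e$-code of dimension $K\ge1$ exists if and only if
\[
\det(xI-A)=Q(x)^K\,F(x,R(x))
\]
for a Pick function $R$ of degree $e+1$, with denominator $Q$, and a real stable polynomial $F$ of bidegree $(\ell,K)$ for some $\ell\ge0$.
\end{thm}

\begin{proof}
We begin with the usual block Lanczos reduction. Let $f_0,\ldots,f_e$ be the standard basis of $\C^{e+1}$. Let $T$ be a Jacobi matrix on this space, that is, a real symmetric tridiagonal matrix with positive entries next to the diagonal, and let $T_{e,e}=0$. Let $C$ be Hermitian of size $K+\ell$. On $(\C^{e+1}\otimes\C^K)\oplus\C^\ell$, define $H=H(T,C)$ as the sum of $T\otimes I_K$, acting on the first summand, and $C$, acting on $(f_e\otimes\C^K)\oplus\C^\ell$. Then
\begin{equation}\label{lanczos}
H(v\otimes u)=Tv\otimes u\qquad\text{whenever }v\perp f_e.
\end{equation}
It follows that $p(H)(f_0\otimes u)=p(T)f_0\otimes u$ for $\deg p\le e$, and $p(T)f_0\ne0$ if such a $p$ is nonzero. So $f_0\otimes\C^K$ is a non-degenerate $e$-code for $H$.

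Conversely, take a non-degenerate $e$-code for $A$. Let $p_0,\ldots,p_e$ be the orthonormal polynomials of $\lambda$, with positive leading coefficients. By \eqref{gram}, the map $f_i\otimes u\mapsto p_i(A)u$ is an isometry. Under this identification, the three-term recurrence for $xp_i$, $i<e$, says that $A$ satisfies \eqref{lanczos} for some $T$. The Hermitian matrix $A-((T\otimes I_K)\oplus0)$ vanishes on $f_e^\perp\otimes\C^K$, and so it is supported on the orthogonal complement. Hence a code of the required kind exists if and only if $A$ is unitarily equivalent to some $H(T,C)$.

Let $T_0$ be the leading $e\times e$ block of $T$. Taking a Schur complement gives
\begin{equation}\label{schur}
\det(xI-H)=Q(x)^K\det\bigl(\diag(R(x)I_K,\,xI_\ell)-C\bigr),
\end{equation}
where
\[
Q(x)=\det(xI-T_0),\qquad R(x)=x-T_{e-1,e}^2\,\bigl((xI-T_0)^{-1}\bigr)_{e-1,e-1}.
\]
The eigenvalues of $T_0$ are simple and its eigenvectors have nonzero last coordinates. So $R$ is a Pick function of degree $e+1$ with denominator $Q$. The polynomial $\det(\diag(yI_K,xI_\ell)-C)$ is real stable of bidegree $(\ell,K)$. This proves necessity.

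Now let $R$ and $F$ be given. After an increasing affine change of $y$, we may assume that $a_1=1$ and $a_0=0$. Comparing leading terms shows that $N=\ell+(e+1)K$ and that $x^\ell y^K$ has coefficient $1$ in $F$. Let $T_0$ be the Jacobi matrix, written in reverse order, of the probability measure with masses proportional to $c_i$ at $\tau_i$. With $T_{e-1,e}^2=\sum_ic_i$, we obtain a matrix $T$ that produces $R$.

Write $F=\pm\det(xX+yY+Z)$ with matrices of size $\ell+K$. The terms of top degree give $\pm\det(xX+yY)=x^\ell y^K$. So the sign is $+$ and $\det(X+Y)=1$. After congruence by $(X+Y)^{-1/2}$ and by an orthogonal matrix, $X$ and $Y$ are diagonal with sum $I$. By unique factorization, we may then take $Y=\diag(I_K,0)$ and $X=\diag(0,I_\ell)$. By \eqref{schur}, the Hermitian matrices $H(T,-Z)$ and $A$ have the same characteristic polynomial, so they are unitarily equivalent.
\end{proof}

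The same normal form refines the sphere-packing bound. The next lemma is a block version of the classical separation theorem for quadrature nodes \cite[Section 3.41]{Szego75}. A \emph{run} is a set of consecutive distinct eigenvalues.

\begin{lemma}\label{intervals}
Suppose that $A$ has a non-degenerate $e$-code of dimension $K$. Then there is a Pick function $R$ of degree $e+1$, with $a_1=1$, that has the following property. If $c\in\R$, and $\xi_0<\cdots<\xi_e$ are the solutions of $R(x)=c$, then each of the sets
\[
[\xi_0,\xi_1],\ \ldots,\ [\xi_{e-1},\xi_e],\ \R\setminus(\xi_0,\xi_e)
\]
contains at least $K$ eigenvalues. In particular, there are $e+1$ disjoint runs, each of total multiplicity at least $K$.
\end{lemma}

\begin{proof}
Take $A=H(T,C)$ and $R$ as in \eqref{schur}. The matrix $T_c=T+cf_ef_e^\dag$ has characteristic polynomial $Q\cdot(R-c)$, so its eigenvalues are the $\xi_i$. For $i<j$, choose a nonzero $v\perp f_e$ in the span of the eigenvectors for $\xi_i$ and $\xi_j$. Then $Tv=T_cv$, and $(T_c-\xi_iI)v\perp(T_c-\xi_jI)v$. By \eqref{lanczos}, the Hermitian form of $(A-\xi_iI)(A-\xi_jI)$ vanishes on $v\otimes\C^K$. This matrix therefore has at least $K$ nonpositive and at least $K$ nonnegative eigenvalues, which gives the first claim. For the second, choose $c$ so large that $\xi_e$ exceeds every eigenvalue of $A$ and no $\xi_i$ is an eigenvalue.
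\end{proof}

\section{Quantum independence number}

We first exhibit a model spectrum that satisfies Theorem \ref{criterion}. We then show that its points can be moved by a fixed fraction of their spacing, however many points there are. This allows us to move them onto eigenvalues of $A$.

Let $s\ge2$, $u_1,\ldots,u_s\in\R$ and $h>0$. For real $x$, write
\[
\Omega(x)=\prod_{l=1}^s(u_l+\ii h-x)=w(x)\exp(\ii\phi(x)),
\]
where $w>0$, and $\phi$ is continuous with $\phi(-\infty)=0$. Then
\begin{equation}\label{phase}
\phi'(x)=\sum_{l=1}^s\frac{h}{(x-u_l)^2+h^2},\qquad|\phi''|\le\phi'/h,
\end{equation}
and $\phi$ increases from $0$ to $s\pi$. The functions $w\cos\phi$ and $w\sin\phi$ are real polynomials of degrees $s$ and $s-1$. The function $R=-\cot\phi$ has $s-1$ simple real poles and is increasing away from them. So it is a Pick function of degree $s$, and its denominator $Q$ is a constant multiple of $w\sin\phi$.

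Fix an integer $k\ge1$ and a number $0<\beta<\pi$. Let $\eV$ be the space of functions on $\R^2$ of the form
\[
G(x,t)=w(x)^{-2}\sum_{i=0}^kg_i(x)\cos^it\,\sin^{k-i}t,
\]
where the $g_i$ are real polynomials of degree at most $2s$. Put $\widehat G(x,y)=\sum_ig_i(x)(-y)^i$, so that
\begin{equation}\label{hat}
w(x)^2G(x,t)=\sin^kt\cdot\widehat G(x,-\cot t).
\end{equation}
The space $\eV$ contains
\[
G_0=\sin(kt+2\phi(x)-\beta)\quad\text{and}\quad G_1=\cos(kt+2\phi(x)-\beta),
\]
and $\widehat G_1+\ii\widehat G_0=\exp(-\ii\beta)\,\Omega(x)^2(\ii-y)^k$. The following test for stability is an interlacing argument of Hermite--Biehler type.

\begin{lemma}\label{sign}
If $G\in\eV$ satisfies $GG_0>0$ at every point of $\R^2$ where $G_1=0$, then $\widehat G$ is real stable.
\end{lemma}

\begin{proof}
Fix $x\in\R$, and let $t_1,\ldots,t_k$ be the zeros of $G_1(x,\cdot)$ modulo $\pi$. The functions $G_1$ and $G_1\cot(t-t_i)$ are a basis of the forms of degree $k$ in $\cos t$ and $\sin t$. Evaluating at the $t_i$, we get
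\[
\frac G{G_1}=\rho_0-\sum_{i=1}^k\rho_i\cot(t-t_i),\qquad\rho_0\in\R,\quad\rho_i=\frac{G(x,t_i)}{kG_0(x,t_i)}>0.
\]
In terms of $y=-\cot t$, we have
\[
-\cot(t-t_i)=\frac{y\cos t_i-\sin t_i}{y\sin t_i+\cos t_i},
\]
and this map preserves the upper half-plane. Hence $\im(\widehat G/\widehat G_1)>0$ for $x\in\R$ and $\im y>0$.

Now fix $y$ with $\im y>0$. With $\overline\Omega(x)=\prod_l(u_l-\ii h-x)$, we have
\[
2\widehat G_1=\exp(-\ii\beta)\,\Omega(x)^2(\ii-y)^k+\exp(\ii\beta)\,\overline\Omega(x)^2(-\ii-y)^k.
\]
For $\im x\ge0$ the second term is strictly larger in modulus than the first. The same holds for their coefficients of $x^{2s}$. So $x\mapsto\widehat G/\widehat G_1$ is a rational function that is bounded on the closed upper half-plane. Its imaginary part is positive on $\R$, and hence in the whole half-plane by the Poisson formula. In particular $\widehat G\neq0$ there.
\end{proof}

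The model spectrum consists of the points $x_j$ defined by
\begin{equation}\label{nodes}
(k+2)\phi(x_j)=\beta+j\pi,\qquad0\le j<(k+2)s.
\end{equation}
The next lemma is the main step. As in Kadec's theorem on perturbed exponential bases \cite{Kadec64}, what matters is that $\varepsilon$ does not depend on the number of points.

\begin{lemma}\label{move}
For every $k\ge1$ and $\Lambda\ge1$ there is $\varepsilon=\varepsilon(k,\Lambda)>0$ with the following property. Suppose that $h\ge1/s$ and that $\phi'\le\Lambda s$ on $\R$. Let $J$ be a set of indices such that $\phi'(x_j)\ge s/\Lambda$ for $j\in J$. Let $x_j'$ be real numbers with $|x_j'-x_j|\le\varepsilon/s$ for $j\in J$, and $x_j'=x_j$ for $j\notin J$. Then
\[
\prod_j(x-x_j')=Q(x)^kF(x,R(x))
\]
for a real stable polynomial $F$ of bidegree $(2s,k)$.
\end{lemma}

\begin{proof}
Dilate the $x$-axis, together with $h$, by the factor $s$, and put $\delta_j=x_j-x_j'$. By \eqref{phase}, we now have
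\[
\phi'\le\Lambda,\qquad|\phi''|\le\Lambda,\qquad\phi'(x_j)\ge1/\Lambda\ \ (j\in J),\qquad|\delta_j|\le\varepsilon.
\]
Also $|x_i-x_j|\ge2\eta|i-j|$, where $\eta=\pi/(2(k+2)\Lambda)$. We take $\varepsilon\le\eta/2$. Implied constants in this proof depend only on $k$ and $\Lambda$.

We first construct $F$. Put
\[
\Pi(x)=\prod_{j\in J}\Bigl(1+\frac{\delta_j}{x-x_j}\Bigr)=1+\sum_{j\in J}\frac{r_j}{x-x_j},\qquad r_j=\delta_j\Pi_j(x_j),
\]
where $\Pi_j$ is the product with the $j$-th factor omitted. For $j\in J$, write $\phi_j=\phi(x_j)$ and define
\[
D_j(x,t)=(-1)^j\,\frac{\sin k(t-\phi_j)}{\sin(t-\phi_j)}\cdot\sin(t-\phi(x))\cdot\frac{\sin(\phi(x)-\phi_j)}{\phi'(x_j)(x-x_j)}.
\]
The first quotient is a form of degree $k-1$ in $\cos t$ and $\sin t$. After multiplication by $w(x)$, each of the other two factors is a polynomial in $x$ of degree at most $s$. Hence $D_j\in\eV$. Moreover, by \eqref{nodes},
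\[
D_j(x_j,t)=G_0(x_j,t),\qquad D_j(x,\phi(x))=0.
\]
So $(G_0-D_j)/(x-x_j)$ lies in $\eV$, and its polynomials $g_i$ have degree less than $2s$. Define
\begin{equation}\label{G}
G=G_0+\sum_{j\in J}r_j\frac{G_0-D_j}{x-x_j}=\Pi G_0-\sum_{j\in J}\frac{r_jD_j}{x-x_j}.
\end{equation}
The coefficient of $x^{2s}y^k$ in $\widehat G$ is the same as in $\widehat G_0$, namely $\pm\sin\beta$. So $\widehat G$ has bidegree $(2s,k)$. Setting $t=\phi(x)$ in \eqref{hat} and \eqref{G} gives
\[
(w\sin\phi)^k\,\widehat G(x,R(x))=\Pi(x)\cdot w^{k+2}\sin((k+2)\phi-\beta).
\]
Here $w^{k+2}\sin((k+2)\phi-\beta)$ is a polynomial of degree $(k+2)s$ whose zeros are the $x_j$. The right-hand side is therefore a nonzero multiple of $\prod_j(x-x_j')$, and we take for $F$ the appropriate multiple of $\widehat G$.

It remains to verify the condition of Lemma \ref{sign}. This is clear if $J$ is empty. Otherwise, given $x\in\R$, choose $i\in J$ with $x_i$ nearest to $x$. For every other $j\in J$ we have $|x-x_j|\ge\eta|i-j|$. In particular $\Pi_i(x)>0$. We shall show that
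\begin{equation}\label{close}
\frac{G(x,t)}{\Pi_i(x)}=G_0(x,t)+O(\varepsilon).
\end{equation}

The product $\Pi_i$ need not be close to $1$, but it varies slowly. To see this, put $\psi(z)=z/(1+z^2)$ and $\Sigma(x)=\sum_{j\in J}\delta_j\psi(x-x_j)$. For $|z|\ge\eta$ we have $\log(1+\delta_j/z)=\delta_j\psi(z)+O(\varepsilon/z^2)$. Hence
\[
\log\Pi_i(x)=\Sigma(x)+O(\varepsilon).
\]
Let $x'\in\R$ and $\rho=2+|x-x'|$. The indices with $|x-x_j|\le2\rho$ contribute $O(\varepsilon\log\rho)$ to each of $\Sigma(x)$ and $\Sigma(x')$. Any other index contributes $O(\varepsilon\rho/|x-x_j|^2)$ to their difference, and these terms sum to $O(\varepsilon)$. So $\Sigma(x')-\Sigma(x)=O(\varepsilon\log\rho)$. Taking $x'=x_j$ and $\varepsilon$ small, we obtain
\begin{equation}\label{slow}
0<\frac{\Pi_j(x_j)}{\Pi_i(x)}\le(2+|x-x_j|)^{1/2}\qquad(j\in J).
\end{equation}

By \eqref{G}, for $x\ne x_i$,
\begin{align*}
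\frac G{\Pi_i(x)}-G_0={}&\frac{\delta_i}{x-x_i}\Bigl(G_0-\frac{\Pi_i(x_i)}{\Pi_i(x)}D_i\Bigr)\\
&-\sum_{j\in J,\,j\ne i}\delta_j\,\frac{\Pi_j(x_j)}{\Pi_i(x)}\,\frac{D_j}{x-x_j}.
\end{align*}
Since $|D_j|\le k\Lambda/|x-x_j|$, Eqn.~\eqref{slow} shows that the $j$-th term of the sum is $O(\varepsilon|i-j|^{-3/2})$. So the sum is $O(\varepsilon)$. If $|x-x_i|\ge\eta$, the same bounds show that the first term is $O(\varepsilon)$.

On the interval $|x-x_i|<\eta$, the point $x_i$ remains the nearest one, and $(\log\Pi_i)'=O(\varepsilon)$. The functions $G_0$, $D_i$ and their $x$-derivatives are $O(1)$ there, because $\phi'$, $\phi''$ and $1/\phi'(x_i)$ are bounded. So the bracket in the first term has $x$-derivative $O(1)$. It vanishes at $x_i$, and hence the first term is again $O(\varepsilon)$. This proves \eqref{close}, the case $x=x_i$ following by continuity.

For small $\varepsilon$, the error in \eqref{close} is less than $1$ in modulus. Where $G_1=0$ we have $|G_0|=1$, and therefore $GG_0>0$.
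\end{proof}

Consider now a sequence of pairs $(A,e)$ satisfying the Hypothesis, with $e\to\infty$. Let $\gamma$ be a probability density which is continuous and positive on an open interval $U\subseteq\R$, possibly unbounded, and zero outside $U$.

\begin{definition}
The spectra \emph{follow $\gamma$ down to the scale $1/e$} if the following holds for every fixed $[a,b]\subset U$ and $\eta>0$. Each interval $\Delta\subseteq[a,b]$ of length at least $\eta/e$ contains at least $(1-o(1))N\int_\Delta\gamma$ eigenvalues of $A$, uniformly in $\Delta$.
\end{definition}

\begin{thm}\label{main}
Suppose that $e\to\infty$ and that the spectra follow such a density $\gamma$ down to the scale $1/e$. Then there are non-degenerate $e$-codes of dimension $(1-o(1))N/(e+1)$. Consequently,
\[
\al_q(S_e)=(1+o(1))\max\{m,N/e\}.
\]
\end{thm}

\begin{proof}
Fix $[a,b]\subset U$ with $a<b$, an integer $k\ge1$, and $\delta>0$. Put
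\[
\Gamma=\int_a^b\gamma,\qquad s=\lceil(1+\delta)e\rceil,\qquad h=s^{-1/2}.
\]
Define $u_1,\ldots,u_s\in[a,b]$ by $\int_a^{u_l}\gamma=l\Gamma/s$. The function $u\mapsto h/((x-u)^2+h^2)$ has total variation $2/h$. So \eqref{phase} gives, uniformly in $x\in\R$,
\[
\phi'(x)=\frac s\Gamma\int_a^b\frac{h\,\gamma(u)\,du}{(x-u)^2+h^2}+O(\sqrt s).
\]
The integral is $\pi$ times a Poisson integral. It follows that
\begin{equation}\label{density}
\phi'(x)=(1+o(1))\,\pi s\gamma(x)/\Gamma
\end{equation}
uniformly on $U_s=[a+s^{-1/4},b-s^{-1/4}]$. It also follows that there is a fixed $\Lambda\ge1$ such that, for large $s$, we have $\phi'\le\Lambda s$ on $\R$ and $\phi'\ge s/\Lambda$ on $U_s$. Take $\varepsilon=\varepsilon(k,\Lambda)$ from Lemma \ref{move}, and fix an integer $L\ge\pi\Lambda/\varepsilon$.

Divide $\R$ into the $M=L(k+2)s$ cells
\[
\Delta_\nu=\{x:\nu\pi<L(k+2)\phi(x)\le(\nu+1)\pi\},\qquad0\le\nu<M.
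\]
Let $z_\nu\in\Delta_\nu$ be the point with $L(k+2)\phi(z_\nu)=(\nu+\frac12)\pi$. Call a cell \emph{good} if it lies in $U_s$, and \emph{bad} otherwise. By \eqref{density}, $\phi$ increases by $(1-o(1))\pi s$ on $U_s$, so there are $o(s)$ bad cells. A good cell has length at least $\pi/(\Lambda M)$ and at most $\pi\Lambda/M\le\varepsilon/s$. By \eqref{density}, the integral of $\gamma$ over it is $(1+o(1))\Gamma/M$. Since $M=O(e)$, the least number $B$ of eigenvalues in a good cell satisfies
\[
B\ge(1-o(1))N\Gamma/M.
\]

In each good cell, select $B$ eigenvalues $z_{\nu,1},\ldots,z_{\nu,B}$ of $A$, respecting multiplicities. In each bad cell, put $z_{\nu,1}=\cdots=z_{\nu,B}=z_\nu$. Let $A'$ be the diagonal matrix with these $MB$ entries.

For $0\le r<L$, the points $z_{r+jL}$ are the points $x_j$ of \eqref{nodes} for $\beta=(r+\frac12)\pi/L$. For each $r$ and each $1\le c\le B$, apply Lemma \ref{move} with $x_j'=z_{r+jL,c}$, where $J$ consists of the $j$ for which $\Delta_{r+jL}$ is good. We obtain $LB$ real stable polynomials, all for the same function $R$. Their product $F$ is real stable of bidegree $(2sLB,K)$, where $K=kLB$, and
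\[
\det(xI-A')=Q(x)^KF(x,R(x)).
\]
By Theorem \ref{criterion}, $A'$ has a non-degenerate $(s-1)$-code $\eC$ of dimension $K$.

Finally we remove the bad cells. Let $g$ be the product of $x-z_\nu$ over these cells. Then $\deg g=o(s)$, so eventually $e\le s-1-\deg g$. By Lemma \ref{basic}(3), $g(A')\eC$ is a non-degenerate $e$-code of dimension $K$. It is supported on the coordinates of the good cells. On these coordinates, $A'$ is unitarily equivalent to the restriction of $A$ to an invariant subspace. Hence $A$ has a non-degenerate $e$-code of dimension
\[
kLB\ge(1-o(1))\,\frac k{k+2}\cdot\frac\Gamma{1+\delta}\cdot\frac Ne.
\]
We may take $k$ arbitrarily large, $\delta$ arbitrarily small, and $\Gamma$ arbitrarily close to $1$. Together with Lemma \ref{basic}, this proves both claims.
\end{proof}

\noindent{\bf Remark:} Some assumption on the spectrum is needed. If $A$ has $2e+1$ distinct eigenvalues, of equal multiplicity, then $S_e$ contains the spectral projections, and $\al_q(S_e)=N/(2e+1)$. In contrast, $N$ equally spaced simple eigenvalues give $\al_q(S_e)=(1+o(1))N/e$ whenever $e\to\infty$ and $e=o(N)$. This includes the dephasing operator $\sum_j2^jZ_j$ on a register of qubits, a case of the problem raised in \cite{LCC20}.\\

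\noindent{\bf Remark:} The $N$-gon has eigenvalues $2\cos(2\pi j/N)$, and $m=2$. An interval $\Delta\subset(-2,2)$ contains $N\int_\Delta\gamma+O(1)$ eigenvalues, where $\gamma(x)=1/(\pi\sqrt{4-x^2})$. So $\al_q(S_e)=(1+o(1))N/e$ if $e\to\infty$ and $e=o(N)$. This is asymptotically twice the size $\lfloor N/(2e+1)\rfloor$ of the best classical $e$-error-correcting code in the polygon.\\

\noindent{\bf Remark:} In the Johnson scheme $J(2n,n)$ we have $N=\binom{2n}n$. The matrix $A=I+A_1/n$ has eigenvalues $\theta_j=j(j+1)/n$ with multiplicities $m_j=\frac{2j+1}{n+j+1}\binom{2n}{n-j}$, for $0\le j\le n$. On compact subsets of $(0,\infty)$ the gaps are $O(n^{-1/2})$, and Stirling's formula gives $m_j/N=(1+o(1))(\theta_{j+1}-\theta_j)\exp(-\theta_j)$. Also $m=O(N/\sqrt n)$, since $\binom{2n}{n-j}\le N\exp(-j^2/(2n))$. Taking $\gamma(x)=\exp(-x)$, we get $\al_q(S_e)=(1+o(1))\binom{2n}n/e$ if $e\to\infty$ and $e=o(\sqrt n)$.

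\section{Hamming schemes}

Throughout this section $q\ge2$ is fixed and $n\to\infty$. In $H(n,q)$ we have $N=q^n$, and $A_1$ has eigenvalues $n(q-1)-qj$ with multiplicities $m_j=\binom nj(q-1)^j$, for $0\le j\le n$. Put
\[
\sigma=\sqrt{n(q-1)}/q,\qquad A=-A_1/(q\sigma).
\]
This scaling does not change $S_e$. The distinct eigenvalues $\theta_j$ of $A$ increase in steps of $1/\sigma$. With the weights $m_j/N$, they have mean $0$ and variance $1$. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. By the local limit theorem,
\begin{equation}\label{llt}
m_j=(1+o(1))\frac{N\gamma(\theta_j)}\sigma,\qquad m=(1+o(1))\frac N{\sqrt{2\pi}\,\sigma},
\end{equation}
where the first estimate is uniform for bounded $\theta_j$.

When $e$ has order $\sqrt n$, a typical run in Lemma \ref{intervals} has bounded length, and rounding this length to an integer causes a loss. For $\kappa>0$, define
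\[
\Psi(\kappa)=\int_\R\frac{dx}{\lceil\kappa\exp(x^2/2)\rceil}.
\]
Note that $\Psi(\kappa)<\sqrt{2\pi}/\kappa$.

\begin{lemma}\label{runs}
Fix $\kappa>0$. If $H(n,q)$ has a non-degenerate $e$-code of dimension at least $\kappa m$, then $e+1\le(\Psi(\kappa)+o(1))\sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{intervals}, there are $e+1$ disjoint runs of total multiplicity at least $\kappa m$. Let $\ell_j$ be the least length of any run that contains $\theta_j$ and has total multiplicity at least $\kappa m$. The sum of $1/\ell_j$ over each of our runs is at least $1$. So, for fixed $X>0$, at most $\sum_{|\theta_j|\le X}1/\ell_j$ of them lie in $[-X,X]$.

If $\theta_j\to x$, then $m_{j+i}/m\to\exp(-x^2/2)$ for every fixed $i$, by \eqref{llt}. Hence eventually $\ell_j=\lceil\kappa\exp(x^2/2)\rceil$, unless $\kappa\exp(x^2/2)$ is an integer. By bounded convergence, the last sum is at most $(\Psi(\kappa)+o(1))\sigma$.

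At most two further runs have a member in $[-X,X]$. By Chebyshev's inequality, the remaining runs number at most $N/(X^2\kappa m)=O(\sigma/X^2)$. Since $X$ is arbitrary, the result follows.
\end{proof}

\begin{thm}\label{hamming}
Fix $q\ge2$, and let $1\le e=e(n)\le n$. The schemes $H(n,q)$ have non-degenerate $e$-codes of dimension $(1-o(1))q^n/(e+1)$ if and only if $e\to\infty$ and $e=o(\sqrt n)$. In this range,
\[
\al_q(S_e)=(1+o(1))\,q^n/e.
\]
\end{thm}

\begin{proof}
Suppose that $e\to\infty$ and $e=o(\sqrt n)$. The spacing $1/\sigma$ is then $o(1/e)$. By \eqref{llt}, the spectra follow $\gamma$ down to the scale $1/e$, and $m=o(N/e)$. So Theorem \ref{main} applies.

Conversely, suppose that there are non-degenerate codes of dimension $K=(1-o(1))N/(e+1)$, and that the condition on $e$ fails. After passing to a subsequence, we are in one of three cases.

First, let $e/\sigma\to\infty$, so that $K=o(N/\sigma)$. Lemma \ref{intervals} and Chebyshev's inequality give, for every $X>0$,
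\[
(e+1)K\le\sum_j\min\{K,m_j\}\le(2X\sigma+1)K+N/X^2.
\]
Taking $X=2$ gives a contradiction.

Second, let $e/\sigma\to\tau\in(0,\infty)$. Then $K/m\to\kappa_0=\sqrt{2\pi}/\tau$. Lemma \ref{runs} gives $\tau\le\Psi(\kappa)$ for all $0<\kappa<\kappa_0$. By dominated convergence, $\tau\le\Psi(\kappa_0)<\sqrt{2\pi}/\kappa_0=\tau$, a contradiction.

Third, let $e$ be constant. For $0<u<1$, put
\[
y_i(u)=\Phi^{-1}\Bigl(\frac{i+u}{e+1}\Bigr),\qquad p_u(x)=\prod_{i=0}^e(x-y_i(u)).
\]
For each $n$, take $R$ from Lemma \ref{intervals}. Given $u$, choose $c$, depending on $n$, so that one solution of $R=c$ tends to $y_0(u)$ and no solution is an eigenvalue. The $e+1$ sets in that lemma then partition the spectrum, so each contains $(1+o(1))N/(e+1)$ eigenvalues. By the central limit theorem, $\Phi(\xi_i)-\Phi(\xi_{i-1})\to1/(e+1)$. Since $\Phi(y_0(u))<1/(e+1)$, the chosen solution is eventually $\xi_0$, and $\xi_i\to y_i(u)$ for all $i$. Thus $QR-cQ\to p_u$.

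For each $n$, the polynomials $QR-cQ$, $c\in\R$, lie on an affine line. So any three of the distinct polynomials $p_u$ are collinear. Hence all the differences $p_u-p_{1/2}$ are scalar multiples of one nonzero polynomial $g$. As $u\to0$, we have $y_0(u)\to-\infty$, while $y_i(u)$ has a finite limit $y_i(0)$ for $i\ge1$. Therefore
\[
\frac{p_u(x)-p_{1/2}(x)}{|y_0(u)|}\longrightarrow\prod_{i=1}^e(x-y_i(0)),
\]
and so $g(y_1(0))=0$. It follows that $p_u(y_1(0))=p_{1/2}(y_1(0))\ne0$ for all $u$. But $y_1(u)-y_1(0)=O(u)$ and $y_0(u)=O(\sqrt{\log(1/u)})$, so $p_u(y_1(0))\to0$. This is again a contradiction.
\end{proof}

We finish by locating the point at which the remaining matrices of the scheme stop affecting the quantum independence number.

\begin{thm}\label{threshold}
Fix $q\ge2$, and let $e^*$ be the least $e$ for which $\al_q(S_e)=m$ in $H(n,q)$. Then
\[
\sqrt{\pi/2}-o(1)\le\frac{e^*}\sigma\le\sum_{i=2}^\infty\frac{\sqrt{8\ln i}}{i(i+1)}+o(1).
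\]
\end{thm}

\begin{proof}
Theorem \ref{tverberg} gives $2e^*+1\ge N/m$, and the lower bound follows from \eqref{llt}. For $e=e^*-1$ there is a code of dimension greater than $m$, which is non-degenerate by Lemma \ref{basic}(1). So $e^*\le(\Psi(1)+o(1))\sigma$ by Lemma \ref{runs}. To evaluate $\Psi(1)$, use $1/\lceil y\rceil=\sum_{i\ge y}1/(i(i+1))$, and observe that $\{x:\exp(x^2/2)\le i\}$ has length $\sqrt{8\ln i}$.
\end{proof}

\noindent{\bf Remark:} The two constants are approximately $1.25$ and $1.70$. For $q=2$, the matrix $A_1$ is the sum of the Pauli operators $X_1,\ldots,X_n$, and its eigenspaces are the decoherence-free subspaces of a collective rotation. The largest of them becomes an optimal code at an order $e$ which lies, for large $n$, between roughly $0.63\sqrt n$ and $0.85\sqrt n$.

\section{Open problems}

The following questions are not settled by our methods.

\begin{enumerate}
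\item For fixed $e\ge2$, does $\al_q(S_e)/q^n$ converge in $H(n,q)$, and to what? By Theorem \ref{tverberg}, Lemma \ref{basic} and the proof of Theorem \ref{hamming}, its limit points lie in $[\frac1{2e+1},\frac1{e+1})$.

\item Does $e^*/\sigma$ converge? More generally, what is the behaviour of $\al_q(S_e)/m$ when $e/\sigma$ tends to a positive constant?

\item How do the entanglement-assisted independence numbers of \cite{DSW13,FS13} depend on $e$ for these channels?

\item The codes of Theorem \ref{main} are obtained from determinantal representations. Can codes of the same asymptotic dimension in $H(n,2)$ be encoded and decoded by quantum circuits of size polynomial in $n$?
\end{enumerate}

\end{document}
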